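\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Hypergradient Formula\\for Decentralized Bi-Level Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who designs the environment of a learning follower needs the hypergradient, the gradient of its own return when the follower's best response is allowed to move.
For an entropy-regularized follower, Kudo, Tanabe, Wachi, and Akimoto expressed the hypergradient in a form that can be estimated from interaction samples alone.
Their proof imports two gradient theorems from earlier work and transforms the outcome by a covariance identity.
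We give a short, self-contained proof that needs none of these.
Comparing the Boltzmann policies at two parameter values gives exact finite-difference identities that already have the shape of the formula, and the formula follows from $e^x-1\sim x$.
For bounded models on arbitrary state spaces, the same argument proves that the hypergradient exists.
The formulas for 2-player Markov games, previously proved separately, follow by substitution.
\end{abstract}

\section{Introduction}

In bi-level reinforcement learning (RL), a \emph{leader} picks a parameter $\theta$, a \emph{follower} solves the Markov decision process (MDP) that $\theta$ determines, and the leader is paid according to the resulting behavior:
\begin{align*}
    &\max_{\theta\in\Theta}\ J_L(\theta,g^{\theta\dagger}) &&\text{(Leader)}\\
    &\ \mathrm{s.t.}\ \ g^{\theta\dagger}=\argmax_{g} J_F(\theta,g). &&\text{(Follower)}
\end{align*}
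The total derivative of $\theta\mapsto J_L(\theta,g^{\theta\dagger})$ is the \emph{hypergradient}.
The main theorem of \citet[Theorem~1]{Kudo2026} computes it for an entropy-regularized follower.
In their formula, the follower's reaction enters through a single product: the leader's advantage function, which they call the \emph{Benefit}, times the gradient of the follower's optimal Q-function.
The gradient of the follower's state value is absent.
This matters to a decentralized leader, who cannot restart the follower from a given state in order to estimate that gradient.

The existing proof first produces this unwanted term and then removes it.
It starts from the hypergradient of \citet{Thoma2024}, which rests on a formula for the derivative of the best response and on two policy-gradient computations, one for each player.
It then differentiates the log-partition function and moves a centering from one factor of a covariance to the other.

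We give a proof in which the term never enters the leader's equation.
When the parameter changes, the best response is multiplied by $e^{\Delta Q_F/\beta}$ and renormalized, where $\Delta Q_F$ is the change in the follower's Q-function and $\beta$ is the temperature.
The new Benefit has mean zero under the new best response, and \emph{an equation saying that a mean is zero does not need its normalizing constant}.
This observation and subtraction of the Bellman equations give exact one-step identities.
One linearization and one unrolling then yield the gradients of both players.
We use no formula for the derivative of the policy, no policy gradient theorem, no envelope or implicit function theorem, and no covariance identity.

The formulas are those of \citet{Kudo2026}, and our contribution is the proof.
We keep their generality: states and actions may be discrete or continuous, the discount factors may differ, and both rewards, the transitions, and the initial distribution may all depend on $\theta$.
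We also make explicit the regularity that their statement leaves implicit.
It is automatic on finite spaces and cannot simply be dropped on infinite ones.

\section{Preliminaries}

\paragraph{Entropy Regularization}
The follower has a state space $\mathcal S$ and an action space $\mathcal B$.
Both are measurable spaces, and all functions on them are measurable.
A policy $g(b\mid s)$ is a probability density with respect to a reference measure $\rmd b$, such as counting or Lebesgue measure.
Given transitions $p$, a reward $r_F$, a discount factor $\gamma_F\in[0,1)$, and a temperature $\beta>0$, the follower maximizes the expected discounted sum of $r_F-\beta\log g$.
Its optimal policy and optimal soft value functions satisfy
\begin{equation}
    g(b\mid s)=e^{(Q_F(s,b)-V_F(s))/\beta},\qquad
    Q_F(s,b)=r_F(s,b)+\gamma_F\E_{s'}[V_F(s')].
    \label{eq:follower}
\end{equation}
This standard description \citep{Nachum2017} is part of the problem formulation of \citet{Kudo2026}, and we adopt it in the same way.
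Throughout, $\E_{s'}$ averages over $s'\sim p(\cdot\mid s,b)$, and $\E_b$ averages over $b\sim g(\cdot\mid s)$.

\paragraph{Configurable Markov Decision Process}
In a configurable MDP \citep{Metelli2018}, the transitions $p^\theta$, the initial distribution $\rho_0^\theta$, and the rewards $r_F^\theta$ and $r_L^\theta$ depend on a parameter $\theta$ in an open set $\Theta\subseteq\R^d$.
So that their logarithms can be differentiated, $\rho_0^\theta$ and $p^\theta(\cdot\mid s,b)$ are positive densities with respect to measures that do not depend on $\theta$.
The second measure may depend on $(s,b)$, which allows forbidden or deterministic transitions.

All quantities are evaluated at the best response, and we drop the superscripts $\theta$ and $\theta\dagger$.
Thus $g$ means $g^{\theta\dagger}$, $J_L$ means $J_L(\theta,g^{\theta\dagger})$, and $\nabla$ is the total derivative in $\theta$.
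We write $\E_\tau$ for the expectation over a trajectory generated by $\rho_0$, $g$, and $p$.
The leader's objective is $J_L=\E_\tau[\sum_{t\ge0}\gamma_L^t r_L(s_t,b_t)]$ with $\gamma_L\in[0,1)$.
(An additive regularizer $\Phi_L(\theta)$ only contributes $\nabla\Phi_L$, so we omit it.)
The leader's value functions satisfy
\begin{equation}
    Q_L(s,b)=r_L(s,b)+\gamma_L\E_{s'}[V_L(s')],\qquad
    V_L(s)=\E_b[Q_L(s,b)],\qquad
    J_L=\E_{s_0}[V_L(s_0)],
    \label{eq:leader}
\end{equation}
where $s_0\sim\rho_0$.
The \emph{Benefit} is $B_L(s,b):=Q_L(s,b)-V_L(s)$, so that $\E_b[B_L(s,b)]=0$.

\paragraph{2-Player Markov Game}
In a Markov game (MG), the leader draws an action $a\sim f_\theta(\cdot\mid s)$.
The follower sees it and draws $b\sim g(\cdot\mid s,a)$.
The initial distribution $\rho_0$, the transitions $p(s'\mid s,a,b)$, and the rewards $r_L(s,a,b)$ and $r_F(s,a,b)$ do not depend on $\theta$.
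The follower therefore faces the \emph{induced} configurable MDP with state $(s,a)$, initial distribution $\rho_0(s)f_\theta(a\mid s)$, and transitions $p(s'\mid s,a,b)f_\theta(a'\mid s')$.
The value functions, the Benefit, and the objective of the game are those of this MDP.

\section{Related Works}

\paragraph{Hypergradients in Configurable MDPs}
Building on \citet{Chen2022}, \citet{Thoma2024} compute the derivative of the best response (their Proposition~2), of the follower's Q-function at a fixed policy (their Theorem~2), and of the leader's return (their Proposition~1).
The last of these contains $Q_L\nabla(Q_F-V_F)$.
\citet{Kudo2026} cite Theorem~2 and Proposition~1 and convert this term to $B_L\nabla Q_F$ by their Boltzmann covariance trick.
We know of no other proof of their formula in this generality.
\citet{Kusaka2026} take it as their starting point for black-box followers.
\citet{Yang2025} and \citet{Saxena2026} parameterize only the reward and keep $\nabla(Q_F-V_F)$ or a surrogate for it.
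Differentiability of the soft values is usually a separate step, handled on finite spaces by implicit differentiation of the fixed-point equation \citep{Herman2016,Yang2025}.
Our proof uses none of these results.

\paragraph{Performance Difference Identities}
Comparing two policies by an exact identity goes back at least to \citet{Kakade2002}, and reading a gradient from its first-order term is a familiar idea \citep[e.g.,][]{Schulman2015}.
The closest precedent is \citet[Theorem~3.1]{Metelli2018}, where the model changes together with the policy.
Our identity \eqref{eq:exact} is a form of theirs adapted to a Boltzmann follower.
The corresponding identities for regularized values, with a Kullback--Leibler remainder, are also known \citep[e.g.,][]{ODonoghue2022}.
Unrolling a one-step recursion is the technique of \citet{Sutton2000}, and discarding a normalizer against a centered function is a finite-difference counterpart of baseline invariance \citep{Williams1992}.
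Our addition is to discard the normalizer before taking any limit, which produces the Benefit form directly.

\paragraph{Hypergradients in Markov Games}
\citet{Kudo2026} prove their formula for stochastic leaders through two lemmas, and their formula for deterministic leaders by another derivation.
The induced MDP is implicit in their problem formulation and explicit in \citet{Kusaka2026}.
We use it, and its deterministic analogue, to replace those two proofs.

\section{Proposed Approach}

We compare $\theta$ with a second parameter $\tilde\theta$.
A tilde marks a quantity evaluated at $\tilde\theta$, and
\[
    \Delta X:=\tilde X-X,\qquad h:=\|\tilde\theta-\theta\|.
\]
Expectations are always taken at $\theta$.
The index $i$ ranges over $\{L,F\}$.
Along a trajectory, we write $\ell_0:=\log\rho_0(s_0)$ and $\ell_t:=\log p(s_t\mid s_{t-1},b_{t-1})$ for $t\ge1$.

\subsection{Hypergradient for Configurable MDPs}

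The only hypothesis printed in the theorem of \citet{Kudo2026} is that $r_L$, $r_F$, $\log p$, and $\log\rho_0$ have gradients.
On an infinite space, something more must be understood.
For example, take $\mathcal S=\{1,2,\dots\}$, one action, $\gamma_L=0$, $\rho_0(n)=2^{-n}$, and $r_L^\theta(n)=\sin^2(2^n\theta)$, with nothing else depending on $\theta$.
At $\theta=0$, all four gradients vanish and $J_L=0$.
But $J_L\ge2^{-n}\sin^2 1$ at $\theta=2^{-n}$, so $J_L$ does not have derivative zero.
We therefore state the regularity explicitly.

\begin{assumption}[Regularity]\label{asm:reg}
At least one of the following holds.
\begin{enumerate}
\item[(a)] The action space has finite reference measure, the rewards are bounded, and $\Delta r_i$, $\Delta\log p$, and $\Delta\log\rho_0$ are $O(h)$ as $h\to0$, uniformly in states and actions.
\item[(b)] The functions $V_i$ and $Q_i$ are differentiable in $\theta$.
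The integrals $\int pV_i$, $\int\rho_0V_L$, $\int g$, and $\int gQ_L$ may be differentiated under the integral sign.
The norms of $\nabla r_i$, $V_i\nabla\ell_t$, $\nabla V_i$, and, for $i=L$, $B_L\nabla Q_F$ have finite expected $\gamma_i$-discounted sums along trajectories.
These start from $\rho_0$ for $i=L$, and from any $(s,b)$, with $\ell_0$ omitted, for $i=F$.
\end{enumerate}
\end{assumption}

Condition (a) concerns only the data of the problem.
On finite spaces, it follows from the existence of the four gradients.
On general spaces, its $O(h)$ bounds follow by the mean value theorem from bounded gradients, the kind of hypothesis made by \citet[Assumption~4.1]{Thoma2024}.
Under (a), the differentiability of $Q_F$ and $J_L$ is part of what we prove.
Condition (b) lists the operations that a policy-gradient derivation takes for granted.
We include it to retain unbounded models, such as linear-quadratic control, on the same footing as in \citet{Kudo2026}.

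\begin{theorem}[{\citealp[Theorem~1]{Kudo2026}}]\label{thm:cmdp}
Suppose that $\nabla r_L$, $\nabla r_F$, $\nabla\log p$, and $\nabla\log\rho_0$ exist and that Assumption~\ref{asm:reg} holds.
Then $J_L$ and $Q_F(s,b)$ are differentiable at $\theta$, and
\begin{align}
    \nabla J_L&=\E_\tau\left[\sum_{t=0}^\infty\gamma_L^t\left(\nabla r_L(s_t,b_t)+V_L(s_t)\nabla\ell_t+\frac{B_L(s_t,b_t)}{\beta}\nabla Q_F(s_t,b_t)\right)\right],
    \label{eq:hg}\\
    \nabla Q_F(s,b)&=\E_\tau\left[\sum_{t=0}^\infty\gamma_F^t\Big(\nabla r_F(s_t,b_t)+\gamma_FV_F(s_{t+1})\nabla\ell_{t+1}\Big)\,\middle|\,s_0=s,\ b_0=b\right].
    \label{eq:gradQ}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{apdx:cmdp}.
Its key step is the following.
By \eqref{eq:follower}, the two best responses are related by $g\,e^{\Delta Q_F/\beta}=e^{\Delta V_F/\beta}\,\tilde g$, and the factor $e^{\Delta V_F/\beta}$ does not depend on $b$.
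Integrating this relation against $1$ and against $\tilde B_L$ gives
\begin{equation}
    \E_b\big[e^{\Delta Q_F/\beta}\big]=e^{\Delta V_F/\beta},
    \qquad
    \E_b\big[\tilde B_L\,e^{\Delta Q_F/\beta}\big]=0.
    \label{eq:key}
\end{equation}
The first equation governs the follower.
The second governs the leader, and $V_F$ does not occur in it.
For bounded models, it leads to the exact identity
\begin{equation}
    \Delta J_L=\E_\tau\left[\sum_{t=0}^\infty\gamma_L^t\Big(\Delta r_L(s_t,b_t)+\tilde V_L(s_t)\big(e^{\Delta\ell_t}-1\big)+\tilde B_L(s_t,b_t)\big(e^{\Delta Q_F(s_t,b_t)/\beta}-1\big)\Big)\right].
    \label{eq:exact}
\end{equation}
Formula \eqref{eq:hg} is the linear part of \eqref{eq:exact}, term by term.

\subsection{Hypergradient for 2-Player Markov Game}

Let $d_{\gamma_L}:=(1-\gamma_L)\sum_{t\ge0}\gamma_L^t\Pr(s_t\in\cdot\,)$ be the discounted state distribution.

\begin{theorem}[{\citealp[Theorem~2]{Kudo2026}}]\label{thm:mg}
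Suppose that $\nabla\log f_\theta$ exists and that the induced MDP satisfies Assumption~\ref{asm:reg}. Then
\begin{equation}
    \nabla J_L=\frac{1}{1-\gamma_L}\,\E_{s\sim d_{\gamma_L}}\E_{a\sim f_\theta(\cdot\mid s)}\E_b\left[Q_L(s,a,b)\nabla\log f_\theta(a\mid s)+\frac{B_L(s,a,b)}{\beta}\nabla Q_F(s,a,b)\right],
    \label{eq:hg_mg}
\end{equation}
where
\begin{equation}
    \nabla Q_F(s,a,b)=\E_\tau\left[\sum_{t=1}^\infty\gamma_F^tV_F(s_t,a_t)\nabla\log f_\theta(a_t\mid s_t)\,\middle|\,s_0=s,\ a_0=a,\ b_0=b\right].
    \label{eq:gradQ_mg}
\end{equation}
Formula \eqref{eq:hg_mg} remains true if $\nabla Q_F$ is replaced by the same series started at $t=0$.
\end{theorem}

The proof is in Appendix~\ref{apdx:mg}.
The statement in \citet{Kudo2026} starts the series at $t=0$, whereas their proof obtains \eqref{eq:gradQ_mg}.
As a formula for $\nabla Q_F$, the series must start at $t=1$: if $\gamma_F=0$, then $Q_F=r_F$ does not depend on $\theta$.
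The last sentence of the theorem shows that their hypergradient is unaffected.
Deterministic leaders are treated in Appendix~\ref{apdx:det}.

\section{Conclusion}

We proved the hypergradient formula of \citet{Kudo2026} directly from the Bellman equations and the two integrals \eqref{eq:key}.
The proof explains why the gradient of the follower's state value is absent: that value is a normalizer, and it cancels from the equation that centers the Benefit even for a finite change of parameter.
One argument covers configurable MDPs and both kinds of Markov games.
For unbounded models, Assumption~\ref{asm:reg}(b) still has to be checked model by model, and general conditions on the data that imply it would be useful.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cmdp}}\label{apdx:cmdp}

We begin with the one-step identities, which need neither differentiability nor Assumption~\ref{asm:reg}.

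\begin{lemma}\label{lem:diff}
For any two parameters $\theta$ and $\tilde\theta$,
\begin{subequations}\label{eq:diff}
\begin{align}
    \Delta J_L&=\E_{s_0}\big[\tilde V_L\,(e^{\Delta\log\rho_0}-1)+\Delta V_L\big],\label{eq:dJ}\\
    \Delta Q_i&=\Delta r_i+\gamma_i\E_{s'}\big[\tilde V_i\,(e^{\Delta\log p}-1)+\Delta V_i\big],\label{eq:dQ}\\
    \Delta V_L&=\E_b\big[\tilde B_L\,(e^{\Delta Q_F/\beta}-1)+\Delta Q_L\big],\label{eq:dVL}\\
    \Delta V_F&=\beta\log\E_b\big[e^{\Delta Q_F/\beta}\big].\label{eq:dVF}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Multiplied by $p$, the bracket in \eqref{eq:dQ} is $\tilde p\tilde V_i-pV_i$.
So \eqref{eq:dQ} is the difference of the Bellman equations for $\tilde Q_i$ and $Q_i$.
The same computation with $\rho_0$ in place of $p$ gives \eqref{eq:dJ}.
The bracket in \eqref{eq:dVL} equals $\tilde B_Le^{\Delta Q_F/\beta}+\tilde V_L-Q_L$, whose mean is $0+\tilde V_L-V_L$ by \eqref{eq:key} and \eqref{eq:leader}.
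Finally, \eqref{eq:dVF} is the first equation of \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cmdp}]
\emph{Step 1: Linearize.}
We claim that
\begin{equation}
\begin{aligned}
    DJ_L&=\E_{s_0}[V_L\,D\log\rho_0+DV_L],&\qquad
    DV_L&=\E_b[\beta^{-1}B_L\,DQ_F+DQ_L],\\
    DQ_i&=Dr_i+\gamma_i\E_{s'}[V_i\,D\log p+DV_i],&
    DV_F&=\E_b[DQ_F].
\end{aligned}
\label{eq:lin}
\end{equation}
Under (a), $D$ stands for $\Delta$, and the equalities hold up to a uniform error $O(h^2)$.
Under (b), $D$ stands for $\nabla$, and the equalities are exact.

Under (a), the value functions are uniformly bounded near $\theta$.
Indeed, the rewards are bounded, and the entropy of a policy is at most $\log\int\rmd b$, with equality for the uniform policy.
In the supremum norm, \eqref{eq:dQ} and \eqref{eq:dVF} give
\[
    \|\Delta Q_i\|\le\gamma_i\|\Delta V_i\|+O(h),\qquad\|\Delta V_F\|\le\|\Delta Q_F\|.
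\]
Since $\gamma_F<1$, both $\Delta Q_F$ and $\Delta V_F$ are $O(h)$.
Then \eqref{eq:dVL} gives $\|\Delta V_L\|\le\|\Delta Q_L\|+O(h)$, so $\Delta Q_L$ and $\Delta V_L$ are $O(h)$ as well.
Hence, in \eqref{eq:diff}, replacing $e^x$ by $1+x$, replacing $\log(1+x)$ by $x$, and removing the tildes from $\tilde V_i$ and $\tilde B_L$ each cost $O(h^2)$.
This is \eqref{eq:lin}.

Under (b), differentiate \eqref{eq:diff} at $\tilde\theta=\theta$.
The derivative passes under the integrals because each integrand, multiplied by its density, depends on $\tilde\theta$ only through a linear combination of $\tilde\rho_0\tilde V_L$, $\tilde p\tilde V_i$, $\tilde g$, $\tilde g\tilde Q_L$, and $g$, with differentiable coefficients that are constant in the variable of integration.

\smallskip
\emph{Step 2: Unroll.}
Substitute the equations \eqref{eq:lin} for $DV_i$ and $DQ_i$ into each other, starting from $DJ_L$ for the leader and from $DQ_F(s,b)$ for the follower.
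After $T$ transitions, the leftover term is the expectation of $\gamma_i^TDV_i(s_T)$.
It tends to zero, by boundedness under (a) and by summability under (b).
Therefore
\begin{align}
    DJ_L&=\E_\tau\left[\sum_{t=0}^\infty\gamma_L^t\left(Dr_L(s_t,b_t)+V_L(s_t)D\ell_t+\frac{B_L(s_t,b_t)}{\beta}DQ_F(s_t,b_t)\right)\right],\label{eq:unrollL}\\
    DQ_F(s,b)&=\E_\tau\left[\sum_{t=0}^\infty\gamma_F^t\Big(Dr_F(s_t,b_t)+\gamma_FV_F(s_{t+1})D\ell_{t+1}\Big)\,\middle|\,s_0=s,\ b_0=b\right].\label{eq:unrollF}
\end{align}
Under (b), this is the theorem.

Under (a), the discounted errors add up to $O(h^2)$, and it remains to pass from $\Delta$ to $\nabla$.
For $X\in\{r_L,r_F,\log p,\log\rho_0\}$, the quotient
\[
    h^{-1}\big(\Delta X-\langle\nabla X,\tilde\theta-\theta\rangle\big)
\]
is uniformly bounded and tends to zero pointwise as $h\to0$.
The law of the trajectory does not depend on $\tilde\theta$.
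Bounded convergence in \eqref{eq:unrollF} therefore shows that $X=Q_F$ has the same property, with $\nabla Q_F$ given by \eqref{eq:gradQ}.
Bounded convergence in \eqref{eq:unrollL} then shows that $J_L$ is differentiable, with gradient \eqref{eq:hg}.
\end{proof}

Under (a), applying the substitution of Step~2 to \eqref{eq:dJ}--\eqref{eq:dVL} without linearizing gives the exact identity \eqref{eq:exact}.

\subsection{Proof of Theorem~\ref{thm:mg}}\label{apdx:mg}

\begin{proof}
Apply Theorem~\ref{thm:cmdp} to the induced MDP.
There, $\nabla r_i=0$ and $\nabla\ell_t=\nabla\log f_\theta(a_t\mid s_t)$ for every $t\ge0$.
So \eqref{eq:gradQ} is \eqref{eq:gradQ_mg}.
Formula \eqref{eq:hg} is \eqref{eq:hg_mg}, by $V_L(s,a)=\E_b[Q_L(s,a,b)]$ and the definition of $d_{\gamma_L}$.
Starting the series at $t=0$ adds $V_F(s,a)\nabla\log f_\theta(a\mid s)$.
This term does not depend on $b$, so it contributes nothing to \eqref{eq:hg_mg} because $\E_b[B_L]=0$.
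\end{proof}

\section{Deterministic Leader Policies}\label{apdx:det}

A deterministic leader $a=f_\theta(s)\in\R^k$ induces a configurable MDP on $\mathcal S$ with
\[
    r_i^\theta(s,b):=r_i(s,f_\theta(s),b),\qquad p^\theta(s'\mid s,b):=p(s'\mid s,f_\theta(s),b).
\]
Let $V_i$ and $B_L$ be its value functions and Benefit, and put
\begin{align*}
    Q_i(s,a,b)&:=r_i(s,a,b)+\gamma_i\int p(s'\mid s,a,b)V_i(s')\,\rmd s',\\
    G_i(s,b)&:=\nabla f_\theta(s)^{\top}\nabla_aQ_i(s,a,b)\big|_{a=f_\theta(s)}.
\end{align*}

\begin{theorem}[{\citealp[Theorem~3]{Kudo2026}}]
Suppose that $f_\theta$ is differentiable in $\theta$, that $r_i$ and $\log p$ are differentiable in $a$, and that the integral above may be differentiated in $a$ under the integral sign.
If the induced MDP satisfies Assumption~\ref{asm:reg}, then
\begin{align*}
    \nabla J_L&=\frac{1}{1-\gamma_L}\,\E_{s\sim d_{\gamma_L}}\E_b\left[G_L(s,b)+\frac{B_L(s,b)}{\beta}\nabla\big[Q_F(s,f_\theta(s),b)\big]\right],\\
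    \nabla\big[Q_F(s,f_\theta(s),b)\big]&=\E_\tau\left[\sum_{t=0}^\infty\gamma_F^tG_F(s_t,b_t)\,\middle|\,s_0=s,\ b_0=b\right].
\end{align*}
\end{theorem}

\begin{proof}
Here $\nabla\ell_0=0$, and the chain rule gives $G_i=\nabla r_i^\theta+\gamma_i\E_{s'}[V_i\nabla\log p^\theta]$.
In \eqref{eq:hg} and \eqref{eq:gradQ}, pair the reward term at time $t$ with the term containing $\nabla\ell_{t+1}$, and condition on $(s_t,b_t)$.
Each pair becomes $\gamma_i^tG_i(s_t,b_t)$.
\end{proof}

\end{document}
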